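# Hardness of Secure State Estimation against One Moving Sensor Attack on Systems with Distinct Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a linear time-invariant (LTI) plant is $2p$-sparse observable and has no degenerate eigenvalues, its state can be estimated in polynomial time despite attacks on a fixed set of $p$ sensors. This paper shows that, in the worst case, tractability is lost once a single attacked sensor may change with time. Fix $q\ge1$ and $\varepsilon\in(0,1)$. We consider $n$-dimensional plants with bounded noise and distinct, well-separated eigenvalues, for which some estimator has error at most $n^3$ against $q$ freely moving attacks. Unless NP = RP, no polynomial-time estimator has error $2^{\mathrm{poly}(n)}$ on all these plants against one attack that moves at most once in $n^{1-\varepsilon}$ steps. Unlimited offline design of a polynomial-size estimator does not help unless UP ⊆ P/poly. The exponent of the dwell time is sharp, since a median estimator succeeds at dwell time $3n$. Deciding whether a plant with distinct eigenvalues tolerates one moving attack is coNP-hard. Finally, with no dwell-time restriction and with $2^{\mathrm{poly}(n)}$ in place of $n^3$, estimation remains hard with only 78 scalar sensors.

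## 1. Introduction

Networked control systems act on measurements that an intruder may be able to rewrite. Secure state estimation counters this threat with redundant sensing. Redundancy is only useful, however, if the estimator can exploit it with a reasonable amount of computation.

For a fixed set of at most $p$ attacked sensors, this issue is well understood. The state is determined by the measurements exactly when the plant is $2p$-sparse observable (Fawzi et al., 2014; Shoukry and Tabuada, 2016). Recovering the state and verifying this condition are both intractable in general (Zhang et al., 2018; Mao et al., 2022). Each of the following three restrictions removes the difficulty. If $p$ is bounded, or if the number of sensors is bounded, all candidate sets can be enumerated. If every eigenvalue has geometric multiplicity one, local estimates can be fused mode by mode with a median or a vote (Lee et al., 2020; Mao et al., 2022).

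Less is known when the attacked set varies with time. Chang et al. (2015) propose an $\ell_1$ decoder and show that, for distinct positive eigenvalues, the state is identifiable under the same condition as for a fixed set. He et al. (2022) and An and Yang (2022) design saturated and switching observers. The starting point of the present work is Li et al. (2022). They seek an estimator of low online and offline complexity under $2p$-sparse observability and the absence of degenerate eigenvalues, and they combine local observers with a median and a reset. Their guarantee also needs each local error matrix, of dimension $n_i$, to have norm below $1/(2\sqrt{n_i}+1)$. They leave the fundamental limit of the problem open.

This raises the question of whether a better design could work, in polynomial time, for every plant without degenerate eigenvalues that can be secured at all. Under standard complexity assumptions, the answer is no. Our results are as follows.

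- **Online complexity.** One moving attack defeats every polynomial-time estimator unless NP = RP. This holds for distinct eigenvalues, for exponentially large permitted error, and for plants that could tolerate any prescribed constant number of moving attacks (Theorem 9).
- **Offline design.** Unlimited precomputation of polynomially many bits for each plant does not help unless UP ⊆ P/poly, in which case integers could be factored by polynomial-size circuits (Theorem 9).
- **Speed of the attacker.** These lower bounds hold at dwell time $n^{1-\varepsilon}$. At dwell time $3n$, polynomial time suffices for all $2p$-sparse observable plants without degenerate eigenvalues (Proposition 1).
- **Verification.** Among sparse observable plants with distinct eigenvalues, deciding whether a secure estimator exists is coNP-hard (Theorem 10).
- **Number of sensors.** The preceding lower bounds hold with three vector-valued sensors. Estimation is also hard with 78 scalar sensors, if the attack may move at every step and the best achievable error may be exponential (Theorem 12).

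Thus the three restrictions that each make fixed attacks easy fail for moving attacks, even when imposed together.

The reduction of Mao et al. (2022) uses $A=I$ and an unbounded number of attacks, and it does not require a unique solution. Here the plant must be secure against all attacks. The reduction must also produce an unlimited stream of measurements without knowing the state. The first requirement is analogous to decoding within half the minimum distance; see Dumer et al. (2003) for codes and Kudria and Luo (2026) for recent hardness results in that direction.

Several ingredients are classical. Encoding an assignment by residues modulo primes goes back to Stockmeyer and Meyer (1973), and Blondel and Portier (2002) used it for linear recurrences. Consistent local marginals come from Sherali and Adams (1990). Decoding with preprocessing was studied by Bruck and Naor (1990).

Section 2 states the problem, and Section 3 introduces the state space used in the reductions. Section 4 constructs the hard plants and proves the main result. Section 5 reduces the number of scalar sensors to a constant, and Section 6 concludes.

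*Notations:* We write $[N]=\{1,\dots,N\}$ and $\mathbb Z_\ell=\mathbb Z/\ell\mathbb Z$. The restriction of a tuple $t$ to an index set $S$ is $t_S$. The all-ones tuple is $\mathbf 1$, and $\mathbb I[\cdot]$ is the indicator of a statement.

## 2. Problem Formulation

Consider the plant

$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k)+a_i(k),\quad i\in[m],\tag{1}$$

where $x(k)\in\mathbb R^n$, and $A$ and $C_i$ are rational. Sensor $i$ is *scalar* if $C_i$ has one row. Stacking over $i$ gives $y,C,v,a$. We normalize the uncertainty so that $\|x(0)\|_2$, $\|w(k)\|_2$ and $\|v(k)\|_2$ are at most 1.

**Definition 1 (Moving attack).** An attack is *$p$-sparse* if there are sets $\mathcal C(k)\subseteq[m]$ with $|\mathcal C(k)|\le p$ such that $a_i(k)=0$ for $i\notin\mathcal C(k)$. It has *dwell time* $D$ if these sets can be chosen so that any two changes are at least $D$ steps apart. Unless a dwell time is stated, the sets may change at every step. ⋄

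**Definition 2 (Sparse observability).** The plant is *$s$-sparse observable* if it remains observable after any $s$ sensors are removed. ⋄

**Definition 3 (Secure estimator).** An estimator maps $y(0),\dots,y(k)$ to $\hat x(k)$. It has *error bound* $\mathcal B$ against a class of attacks if $\|\hat x(k)-x(k)\|_2\le\mathcal B$ for all $k$, all admissible initial states and noises, and all attacks in the class. It is *secure* if it has a finite error bound. ⋄

**Definition 4 (Efficient estimator).** An *efficient estimator* is an algorithm that computes $\hat x(k)$ from $A$, $C$ and rational measurements $y(0),\dots,y(k)$, in time polynomial in their total bit length. An efficient estimator *with offline design* also receives a string of polynomial length that depends arbitrarily on $(A,C)$. ⋄

An efficient estimator may thus reprocess the entire history at every step. The offline string may hold gains, thresholds or any other design data, however expensive they are to find.

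We first record that slow attacks are tractable. The proof applies the known median estimator for fixed attacks on three consecutive windows.

**Proposition 1.** *There is an efficient estimator with the following property. Suppose that every eigenvalue of $A$ has geometric multiplicity one and that the plant is $2p$-sparse observable. Then, given $p$, the estimator has error bound $2^{\mathrm{poly}(L)}$ against $p$-sparse attacks with dwell time $3n$, where $L$ is the bit length of $(A,C)$.*

**Proof.** See Appendix A. ∎

All our hard plants satisfy the following assumption.

**Assumption 1.** $A=\rho W$, where $\rho=1+1/n$ and $W\in\{0,\pm1\}^{n\times n}$. The eigenvalues of $W$ are $n$ distinct roots of unity, at mutual distance at least $n^{-2}$. The matrix $C$ is integer and has at most $n$ rows. ⋄

A *formula* $\varphi$ is a conjunction of clauses with at most three literals in variables $z_1,\dots,z_N$, together with a set $P\subseteq[N]$ of *public* variables. It is *unambiguous* if no two distinct satisfying assignments agree on $P$. Translating a circuit gate by gate gives a formula with the same number of solutions. We use two standard facts.

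**(F1)** There is a randomized polynomial-time map that sends unsatisfiable formulas to unsatisfiable ones. With inverse-polynomial probability, it sends a satisfiable formula to one with exactly one solution (Valiant and Vazirani, 1986).

**(F2)** UP is the class of NP languages having a verifier with at most one witness per input. For such a language and each input length, the verifier translates into an unambiguous formula of polynomial size. This formula has a solution with $z_P=\xi$ exactly when $\xi$ belongs to the language.

The decision version of integer factoring is in UP, the witness being the sorted prime factorization.

## 3. Preliminaries on Consistent Families of Tables

Let $\mathcal N$ be a finite index set, and let $X_I$, $I\in\mathcal N$, be finite nonempty sets. For $S\subseteq\mathcal N$ put $X_S=\prod_{I\in S}X_I$, so that $X_\emptyset$ is a single point.

A *consistent family of order $h$* is a collection $e$ of tables $e_S:X_S\to\mathbb R$, $|S|\le h$, such that

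$$e_R(u)=\sum_{u'\in X_S:\ u'_R=u}e_S(u')\qquad\text{whenever }R\subseteq S.$$

The entries may have either sign. We write

$$e_S(F)=\sum_{u\in F}e_S(u),\qquad \|e\|=\max_{S,u}|e_S(u)|,\qquad Q=\max_{|S|\le h}|X_S|.$$

The *point mass* at $t\in X_{\mathcal N}$ is the family $e_S(u)=\mathbb I[u=t_S]$. The next lemma says that a family whose tables are all nearly sparse behaves like a few point masses.

**Lemma 2.** *Let $s,b\ge1$, $h\ge s(b+1)$ and $\theta=(4Q)^{-s-1}$. Let $e\neq0$ be a consistent family of order $h$ in which every table has at most $s$ entries of modulus greater than $\theta\|e\|$. Then there are a set $R$ with $|R|\le h-b$ and points $t^1,\dots,t^r\in X_{\mathcal N}$, $1\le r\le s$, with distinct restrictions to $R$, such that*

$$|e_S(F)|>\theta\|e\|\tag{2}$$

*whenever $S\supseteq R$, $|S\setminus R|\le b$, and $F\subseteq X_S$ contains exactly one of $t^1_S,\dots,t^r_S$.*

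**Proof.** See Appendix B. ∎

We now add dynamics. Let $X_I=\mathbb Z_{\ell_I}$ with distinct primes $\ell_I$, and call the indices $I$ *counters*. Let $V$ be the space of consistent families of order $h\ge1$, and put $n_0=\dim V$. Advancing all counters by one gives the map

$$(Ue)_S(u)=e_S(u-\mathbf 1).$$

Take a prime $\ell>n_0$. A state is a tuple $x=(x^{(j)})_{j\in\mathbb Z_\ell}$ of elements of $V$, called *slots*, so that $n=\ell n_0$. Define

$$(Wx)^{(j)}=Ux^{(j-1)},\qquad \|x\|=\max_j\|x^{(j)}\|.$$

Then $W$ preserves $\|\cdot\|$, and

$$(W^kx)^{(j)}_S(F)=x^{(j-k)}_S(F-k\mathbf 1).\tag{3}$$

**Lemma 3.** *The following statements hold.*

*(a) The entries $e_S(u)$ for which $u$ has no zero component form a coordinate system on $V$. Every entry is a signed sum of at most $Q$ distinct coordinates, and $Q\le n_0$. In these coordinates, $W$ has entries in $\{0,\pm1\}$ and*

$$\|x\|_\infty\le\|x\|\le Q\|x\|_\infty.\tag{4}$$

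*(b) The eigenvalues of $W$ are as in Assumption 1.*

*(c) The pair $(U,\gamma)$ is observable, where $\gamma(e)=\sum_{|S|\le h}e_S(0)$.*

**Proof.** See Appendix C. ∎

For example, take $h=1$ and two counters of lengths 3 and 5. A family consists of two cyclic registers with equal sums, so $n_0=7$. Two independent registers would have a double eigenvalue at 1, but consistency merges these two modes. In the same way, overlapping tables of any order are coupled without creating degenerate eigenvalues.

## 4. Hardness of Secure Estimation

We store a satisfying assignment in the phases of the counters. The sensors apply tests to the tables, and the tests must meet two opposing requirements. Every nonzero state must make many readings of some test nonzero, so that the plant can be secured. Yet the readings produced by a solution must be predictable, up to one error, without knowing the solution.

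### 4.1 Design of the Tests

Fix $q\ge1$ and define the constants

$$d=2q+1,\qquad g=2d(2d+1),\qquad h=d(d2^g+1).$$

Given a formula $\varphi$, let $\mathcal N$ consist of the nonempty sets $I\subseteq[N]$ with $|I|\le g$. Let the $\ell_I$ be the $|\mathcal N|$ smallest primes greater than $2d$. Encode $z\in\{0,1\}^N$ as the point $t(z)\in X_{\mathcal N}$ with

$$t_I(z)=\prod_{i\in I}z_i.$$

For $J\subseteq[N]$, let $\mathrm{Sat}(J)$ be the set of $z\in\{0,1\}^J$ that satisfy every clause whose variables lie in $J$. For $S\subseteq\mathcal N$ put $\bar S=\bigcup_{I\in S}I$, and define

$$E_S=\{0\}\cup\{t_S(z)-t_S(z'):\ z,z'\in\mathrm{Sat}(\bar S),\ z=z'\text{ on }P\cap\bar S\}.$$

Let $B_S(j)\subseteq X_S$ be the set of sums of $j$ elements of $E_S$, with $B_S(0)=\{0\}$. These sets increase with $j$. If $R\subseteq S$, restriction maps $B_S(j)$ into $B_R(j)$.

A *test* is a tuple $(S;F_1,\dots,F_d)$ with $|S|\le h$ and $F_i\subseteq X_S$. Its *readings* on $e$ are $e_S(F_1),\dots,e_S(F_d)$. We use all tests of the following two kinds:

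- *point tests*, in which $F_1,\dots,F_d$ are distinct singletons;
- *ball tests*, in which $F_i=B_S(i-1)$.

Number them $\alpha=1,\dots,M$, and write test $\alpha$ as $(S_\alpha;F_{\alpha,1},\dots,F_{\alpha,d})$. Since $d,g,h$ are constants, $Q$, $n_0$ and $M$ are polynomial in $N$, and the tests can be listed in polynomial time.

**Lemma 4.** *Let $\varphi$ be unambiguous and let $0\ne\Delta\in X_{\mathcal N}$. Then $\Delta_S\notin B_S(d-1)$ for some $S$ with $|S|\le2^g$.*

**Proof.** Suppose not. For $J\subseteq[N]$ with $|J|\le g$, take $S$ to be the collection of nonempty subsets of $J$, and write $\Delta_S$ as a sum of $d-1$ elements of $E_S$. Let $\delta_z$ be the indicator function of $z$. We obtain a function $\mu_J$ on $\{0,1\}^J$ that is a sum of at most $d-1$ terms $\delta_z-\delta_{z'}$, where $z,z'\in\mathrm{Sat}(J)$ agree on $P\cap J$. It satisfies

$$\sum_z\mu_J(z)\prod_{i\in I}z_i\equiv\Delta_I\pmod{\ell_I}\qquad(\emptyset\ne I\subseteq J).$$

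The moment on the left is an integer of modulus at most $d-1<\ell_I/2$. It is therefore determined by $\Delta_I$ and does not depend on $J$. The moment for $I=\emptyset$ is zero. A function on a Boolean cube is determined by its moments, so $\mu=(\mu_J)$ is a consistent family of order $g$ on the index set $[N]$. It is nonzero because $\Delta\ne0$, and each table has at most $2d$ nonzero entries.

Apply Lemma 2 with $s=b=2d$. We obtain a set $R$ and distinct assignments $z^1,\dots,z^r$. Let $J$ be the union of $R$ and the variables of any one clause. By (2), $\mu_J(z^j_J)\ne0$, so $z^j_J\in\mathrm{Sat}(J)$. Hence every $z^j$ satisfies $\varphi$.

By unambiguity, there is a set $P'\subseteq P$ of at most $r-1$ variables on which $z^1$ differs from each other $z^j$. Put $J=R\cup P'$ and $F=\{z\in\{0,1\}^J:z_{P'}=z^1_{P'}\}$. Then (2) gives $\mu_J(F)\ne0$. But every term $\delta_z-\delta_{z'}$ of $\mu_J$ sums to zero over $F$, because $z$ and $z'$ agree on $P'$. This is a contradiction. ∎

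From now on, $\theta=(4Q)^{-d}$.

**Lemma 5 (Detection).** *Let $\varphi$ be unambiguous and let $0\ne e\in V$. Then there are a test $(S;F_1,\dots,F_d)$ and $\sigma\in X_S$ such that $|e_S(F_i+\sigma)|>\theta\|e\|$ for all $i\in[d]$.*

**Proof.** If some table has $d$ entries of modulus greater than $\theta\|e\|$, use a point test. Otherwise apply Lemma 2 with $s=d-1$ and $b=d2^g$, obtaining $R$ and $t^1,\dots,t^r$.

For $j=2,\dots,r$, let $S_j$ be the set given by Lemma 4 for $t^j-t^1$. Put $S=R\cup S_2\cup\dots\cup S_r$. Then $|S\setminus R|\le b$, and $t^j_S-t^1_S\notin B_S(d-1)$ for $j\ge2$. Each set $t^1_S+B_S(i-1)$, $i\in[d]$, therefore contains $t^1_S$ and no other $t^j_S$. By (2), the ball test on $S$ with $\sigma=t^1_S$ has the required property. ∎

**Lemma 6 (Prediction).** *Given any formula $\varphi$, a value $\xi\in\{0,1\}^P$, a test $(S;F_1,\dots,F_d)$ and $\sigma\in X_S$, one can compute in polynomial time a vector $\beta\in\{0,1\}^d$ with the following property. For every solution $z$ with $z_P=\xi$, the vector $(\mathbb I[t_S(z)+\sigma\in F_i])_{i\in[d]}$ differs from $\beta$ in at most one entry.*

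**Proof.** For a point test, take $\beta=0$.

For a ball test, search the at most $2^{gh}$ assignments on $\bar S$ for some $z'\in\mathrm{Sat}(\bar S)$ that agrees with $\xi$ on $P\cap\bar S$. If there is none, there is no solution $z$ with $z_P=\xi$, and any $\beta$ will do. Otherwise put $\beta_i=\mathbb I[t_S(z')+\sigma\in F_i]$.

Let $\lambda(u)\in\{0,1,\dots,\infty\}$ be the least $j$ with $u\in B_S(j)$. The points $t_S(z)+\sigma$ and $t_S(z')+\sigma$ differ by an element of the symmetric set $E_S$. Their values of $\lambda$ are therefore both infinite or differ by at most one. Since $u\in F_i$ means $\lambda(u)\le i-1$, at most one entry differs. ∎

### 4.2 The Plant and the Attack

Let $A=\rho W$, with $W$ as in Section 3 and $\rho=1+1/n$. Let $x^z$ be the state that holds the point mass at $t(z)$ in slot 0 and is zero elsewhere. Then $W^kx^z$ holds the point mass at $t(z)+k\mathbf 1$ in slot $k$.

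We say that an output matrix $C$ *masks* $\varphi$ if, from $\xi$ and $k$, one can compute in time $\mathrm{poly}(n,k)$ a 0–1 vector $\bar y^\xi(k)$ with the following property. It differs in at most one entry from $CW^kx^z$, for every solution $z$ with $z_P=\xi$.

**Lemma 7.** *Let $C$ mask $\varphi$, and let $z$ be a solution with $z_P=\xi$. Then*

$$x(k)=(\rho^k-1)W^kx^z,\qquad y(k)=(\rho^k-1)\bar y^\xi(k)\tag{5}$$

*is an admissible run of (1) under a 1-sparse attack. Moreover, $z$ can be computed in polynomial time from any estimate within distance $\mathcal B$ of $x(k^*)$, where $k^*=n\lceil\log_2(2n\mathcal B+2)\rceil$.*

**Proof.** We have $x(0)=0$ and $x(k+1)-Ax(k)=n^{-1}W^{k+1}x^z$. The coordinates of $W^{k+1}x^z$ are 0 or 1, so this process noise is admissible. Take $v=0$. The attack $y(k)-Cx(k)$ then has at most one nonzero entry.

In slot $k$ of $x(k)$, the table of the single counter $\{i\}$ has the value $(\rho^k-1)z_i$ at position $k+1$. By (4), the estimate gives this value with error at most $Q\mathcal B\le n\mathcal B$. Since $\rho^n\ge2$, we have $\rho^{k^*}-1>2n\mathcal B$. Dividing by $\rho^{k^*}-1$ and rounding recovers $z_i$. ∎

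Now fix $\varepsilon\in(0,1)$. Put

$$D=(4Mn_0)^{\lceil1/\varepsilon\rceil+d+2},$$

and choose the prime $\ell$ in $(MD,2MD]$. Then $n=\ell n_0$ is polynomial in $N$, and $n\le D^{1+\varepsilon}$. Hence

$$n^{1-\varepsilon}\le D,\qquad (4Q)^{d+2}\le D\le n.\tag{6}$$

We attach test $\alpha$ to slot $\alpha D$. That is, the outputs are

$$[C_ix]_\alpha=x^{(\alpha D)}_{S_\alpha}(F_{\alpha,i}),\qquad i\in[d],\ \alpha\in[M].\tag{7}$$

These outputs can be assigned to sensors in two ways. In the *scalar layout*, each of the $dM$ outputs is a sensor. In the *vector layout*, the sensors are $C_1,\dots,C_d$.

**Theorem 8.** *The plant (7) can be computed from $\varphi$ in polynomial time. In both layouts it has the following properties.*

*(a) It satisfies Assumption 1 and is $2q$-sparse observable. The entries of $C$ have modulus at most $n$.*

*(b) $C$ masks $\varphi$, and the attack in (5) has dwell time $n^{1-\varepsilon}$.*

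*(c) If $\varphi$ is unambiguous, some estimator has error bound $n^3$ against all $q$-sparse attacks.*

**Proof.** Polynomial-time computability follows from the size bounds above and Lemma 3(a).

Fix a slot $j$, a test $\alpha$ and $\sigma\in X_{S_\alpha}$. By the Chinese remainder theorem, there is $k$ with $0\le k<\ell Q\le n$ such that $k\equiv\alpha D-j\pmod\ell$ and $-k\mathbf 1=\sigma$ in $X_{S_\alpha}$. By (3),

$$[C_iW^kx]_\alpha=x^{(j)}_{S_\alpha}(F_{\alpha,i}+\sigma)\qquad\text{for all }i\in[d].\tag{8}$$

(a) By Lemma 3, $A$ has the required form, and $C$ has integer entries of modulus at most $Q\le n$. It has $dM\le n$ rows. Applying (8) to point tests shows that each pair $(A,C_i)$ is observable. In either layout, removing $2q=d-1$ sensors leaves some $C_i$ intact.

(b) The vector $CW^kx^z$ is zero unless $k\equiv\alpha D\pmod\ell$ for some $\alpha\in[M]$. In that case only the outputs of test $\alpha$ can be nonzero, and Lemma 6 with $\sigma=k\mathbf 1$ predicts them up to one error. Set all other entries of $\bar y^\xi(k)$ to zero. The attack is then nonzero only at times that are at least $D$ apart, and (6) applies.

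(c) Let the estimator choose any admissible run $x'$, with a $q$-sparse attack, that explains $y(0),\dots,y(k)$, and let it output $x'(k)$. Put $\tilde x=x-x'$. By (4), the initial value of $\tilde x$ and each of its noise inputs have $\|\cdot\|$ at most $2Q$. Also $\rho^j\le3$ for $j\le n$. For $k\le n$ this gives $\|\tilde x(k)\|\le6Q(n+1)\le n^2$.

For $k>n$, put $k_0=k-n$ and write

$$\tilde x(k_0+j)=A^j\tilde x(k_0)+r_j,\qquad\|r_j\|\le6nQ\quad(0\le j\le n).$$

Apply Lemma 5 to a slot of $\tilde x(k_0)$ with the largest norm (the case $\tilde x(k_0)=0$ is trivial). By (8), there are $j<n$ and $\alpha$ such that

$$|[C_iA^j\tilde x(k_0)]_\alpha|\ge\theta\|\tilde x(k_0)\|\qquad\text{for all }i\in[d].$$

These outputs belong to $2q+1$ different sensors in either layout. At time $k_0+j$, one of those sensors is attacked in neither run, and for it $|[C_i\tilde x(k_0+j)]_\alpha|\le2$. Hence

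$$\theta\|\tilde x(k_0)\|\le2+Q\|r_j\|\le8nQ^2.$$

By (6), $\|\tilde x(k_0)\|\le n^2/2$. Therefore $\|\tilde x(k)\|\le\frac32n^2+6nQ\le2n^2$, and $\|\tilde x(k)\|_2\le2n^{5/2}\le n^3$. ∎

### 4.3 Limits of Efficient Estimation

Let $\mathcal P_q$ be the class of plants that have the properties in Theorem 8(a) and admit an estimator with error bound $n^3$ against all $q$-sparse attacks. We can now state the main result.

**Theorem 9.** *Fix $q\ge1$ and $\varepsilon\in(0,1)$. Restrict $\mathcal P_q$ either to plants with scalar sensors or to plants with $2q+1$ vector-valued sensors. Measure errors against 1-sparse attacks with dwell time $n^{1-\varepsilon}$.*

*(i) If, for some constant $c$, an efficient estimator has error bound $2^{n^c}$ on all these plants, then NP = RP.*

*(ii) If an efficient estimator with offline design has such a bound, then UP ⊆ P/poly.*

*(iii) Suppose that, for some $\eta>0$, satisfiability of formulas in $N$ variables has no randomized algorithm of running time $O(2^{N^\eta})$. Then there is $\eta'>0$ such that no efficient estimator has error bound $2^{2^{n^{\eta'}}}$ on all sufficiently large plants of the class.*

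**Proof.** Suppose that an efficient estimator has error bound $\mathcal B=\mathcal B(n)$. Given $\varphi$ and $\xi$, proceed as follows.

1. Build the plant (7).
2. Compute the measurements in (5) up to time $k^*$. They do not depend on $z$.
3. Run the estimator, stopping it if it exceeds its time bound.
4. Round as in Lemma 7, and accept if the result is a solution with $z_P=\xi$.

This takes time $\mathrm{poly}(n,\log\mathcal B)$ and never accepts wrongly. If $\varphi$ is unambiguous, the plant belongs to $\mathcal P_q$ by Theorem 8. If there is also a solution with $z_P=\xi$, the measurements come from an admissible run with the stated dwell time. The procedure then accepts by Lemma 7.

For (i), apply the procedure with $P=\emptyset$ to polynomially many independent outputs of the map in (F1). This decides satisfiability in randomized polynomial time with one-sided error.

For (ii), use the formulas in (F2). The plant depends on the input length but not on the input $\xi$. The same is therefore true of the offline string, which serves as polynomial advice.

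For (iii), the algorithm used for (i) has $n\le N^{c_1}$, where $c_1$ depends only on $q$ and $\varepsilon$. With the stated error bound it runs in time $2^{O(n^{\eta'})}$. This contradicts the hypothesis if $\eta'<\eta/c_1$. ∎

**Remark 1.** In the runs (5), the initial state is zero and there is no measurement noise. The attacker alters at most one number every $n^{1-\varepsilon}$ steps. By Proposition 1, the same plants have an efficient estimator with error bound $2^{\mathrm{poly}(n)}$ against $q$ attacks with dwell time $3n$. ⋄

The construction also shows that security is hard to certify.

**Theorem 10.** *Fix $q\ge1$ and $\varepsilon\in(0,1)$. Among $2q$-sparse observable plants satisfying Assumption 1, in either layout, it is coNP-hard to distinguish the following cases:*

*(yes) some estimator has error bound $n^3$ against all $q$-sparse attacks;*

*(no) no estimator is secure against 1-sparse attacks with dwell time $n^{1-\varepsilon}$.*

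**Proof.** Given a formula $\psi$, consider the circuit that accepts $(z_0,z)$ if either $z_0=1$ and $z$ satisfies $\psi$, or $z_0=0$ and $z=0$. Translate it into a formula $\varphi$ with $P=\emptyset$, and build the plant (7).

If $\psi$ is unsatisfiable, then $\varphi$ has exactly one solution, and Theorem 8(c) gives case (yes). Otherwise $\varphi$ has two distinct solutions $z,z'$. Their runs (5) have identical measurements, while the states differ by $\rho^k-1$ in the norm $\|\cdot\|$. This difference is unbounded, which gives case (no). ∎

**Remark 2.** These results do not contradict the error bound of Li et al. (2022), which is proved under their condition on the local gains. The plants in case (no) show that sparse observability and simple eigenvalues alone cannot replace that condition. Theorem 9 shows that assuming the existence of a secure estimator cannot replace it either, unless NP = RP. ⋄

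## 5. A Constant Number of Scalar Sensors

To use fewer scalar sensors, we add up the readings of different tests. Readings from different slots can then cancel. We prevent this with a second group of sensors, which exposes every state that occupies many slots.

Put $m_1=25d$ and $K=4dn_0M$. Let $\ell$ now be the least prime with $\ell>m_1K^3$ and $\ell\equiv1\pmod{m_1}$. Since $m_1$ is fixed, the prime number theorem for arithmetic progressions gives $\ell=O(K^3)$. Define

$$H=\{j+3Kj^2:j\in[K]\}\subseteq\mathbb Z_\ell,\qquad \mathcal J=\mathbb Z_\ell\setminus(H\cup\{0\}).$$

The difference of the elements of $H$ indexed by $j$ and $j'$ determines both $j-j'$ and $j^2-j'^2$. This remains true modulo $\ell$, because $\ell>8K^3$. Hence every nonzero residue is a difference of two elements of $H$ in at most one way.

Assign a test $\alpha(s)$ to each $s\in H$, using every test $4dn_0$ times. Give each nonzero $s\in\mathbb Z_\ell$ a *color* $\kappa(s)\in[m_1]$, according to its coset modulo the subgroup of $m_1$-th powers.

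For weights $\omega_s$, $s\in\mathcal J$, define $26d$ scalar sensors by

$$\sum_{s\in H}x^{(s)}_{S_{\alpha(s)}}(F_{\alpha(s),i})\quad(i\in[d]),\qquad\sum_{s\in\mathcal J:\ \kappa(s)=i}\omega_s\,\gamma(x^{(s)})\quad(i\in[m_1]).\tag{9}$$

For $f:\mathbb Z_\ell\to\mathbb R$ and $r\in\mathbb Z_\ell$, put

$$G_i(f,r)=\sum_{s\in\mathcal J:\ \kappa(s)=i}\omega_sf(s+r).$$

**Lemma 11.** *Draw the $\omega_s$ independently and uniformly from $[2^{(m_1+2)\ell}]$. With probability at least $1-2^{-\ell}$, the following holds for every $f$. If, for each $r$, fewer than $d$ of the numbers $G_i(f,r)$ are nonzero, then $f$ is nonzero at fewer than $4d$ points.*

**Proof.** See Appendix D. ∎

**Theorem 12.** *For each $q\ge1$ there is a constant $c_0$ with the following property. Consider the plants that*

- *satisfy Assumption 1 and are $2q$-sparse observable;*
- *have $26(2q+1)$ scalar sensors, with coefficients of modulus at most $2^{n^2}$;*
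- *admit an estimator with error bound $2^{n^{c_0}}$ against all $q$-sparse attacks.*

*Conclusions (i)–(iii) of Theorem 9 hold for this class, with errors measured against all 1-sparse attacks. For $q=1$, there are 78 sensors.*

**Proof.** Use $A=\rho W$ and the sensors (9). By Lemma 3, Assumption 1 holds, and the coefficients have modulus at most $n_02^{(m_1+2)\ell}\le2^{n^2}$.

*Masking.* The state $W^kx^z$ occupies only the slot $s=k\bmod\ell$. If $s\in H$, only the first group of sensors can respond, and Lemma 6 predicts its outputs up to one error. If $s\notin H$, at most one output is nonzero, and we take $\bar y^\xi(k)=0$. Thus $C$ masks $\varphi$.

*Detection.* Let $\varphi$ be unambiguous, and let the weights satisfy the conclusion of Lemma 11. We claim that, for every $x\ne0$, some vector $CW^kx$ has at least $d$ nonzero entries.

Suppose not, and put $f_k(j)=\gamma(U^kx^{(j)})$. At time $k$, the second group of sensors outputs $G_i(f_k,-k)$. The function $f_k$ depends only on $k$ modulo $\prod_I\ell_I$, which is coprime to $\ell$. Hence, for each fixed $f_k$, every shift $r$ occurs. By Lemma 11, each $f_k$ is nonzero at fewer than $4d$ points. By Lemma 3(c), every nonzero slot lies in the support of some $f_k$ with $k<n_0$. So $x$ has fewer than $4dn_0$ nonzero slots.

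Choose a nonzero slot $j$, and take a test $\alpha$ and a translation $\sigma$ for it from Lemma 5. For each other nonzero slot $j'$, at most one $s\in H$ has $s+j'-j\in H$. Among the $4dn_0$ elements $s$ with $\alpha(s)=\alpha$, we can therefore choose one for which this never happens.

Take $k$ with $k\equiv s-j\pmod\ell$ and $-k\mathbf 1=\sigma$. Then $s$ is the only nonzero slot of $W^kx$ in $H$. By (3), all $d$ outputs of the first group are nonzero. This contradiction proves the claim, which also implies $2q$-sparse observability.

*Error bound.* The product of $d$ entries of $CW^kx$ is an output of a linear system with matrix $W^{\otimes d}$. By the Cayley–Hamilton theorem, the time in the claim can be taken below $T=n^d$.

Use the estimator from Theorem 8(c). For $k\le T$, its error is at most $2^{\mathrm{poly}(n)}$. For $k>T$, stack the rows $C_iW^j$, $0\le j<T$, for which sensor $i$ is attacked in neither run at time $k-T+j$. At most $d-1$ rows are omitted for each $j$, so the resulting matrix has full column rank by the claim. It is an integer matrix of polynomial bit length. By Cramer's rule, it has a left inverse of norm at most $2^{\mathrm{poly}(n)}$. Its product with $\tilde x(k-T)$ consists of noise terms of size at most $2^{\mathrm{poly}(n)}$. Propagating $T$ steps gives an error bound $2^{n^{c_0}}$, with $c_0$ depending only on $q$.

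The plant therefore belongs to the stated class, and the proof of Theorem 9 applies. In (i) and (iii), the reduction draws the weights at random. In (ii), suitable weights are included in the advice. ∎

## 6. Concluding Remarks

Under standard complexity assumptions, the mobility of one attacker is enough to make secure estimation intractable. This remains true with simple eigenvalues, any constant amount of redundancy and unlimited offline design. Efficient estimators for time-varying attacks must therefore rely on further structure of the plant or on a limit on the attacker's speed.

The results are worst-case and asymptotic. The reductions have large polynomial degree, and they use eigenvalues whose ratios are roots of unity. They say nothing about typical plants. We also do not know whether the 78 scalar sensors in Theorem 12 can be reduced to three.

## Appendix A. Proof of Proposition 1

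Factor the characteristic polynomial of $A$ into powers of distinct irreducible polynomials $f_j$ over $\mathbb Q$. This takes polynomial time (Lenstra et al., 1982). Let $\Pi_j$ be the rational projector onto the corresponding primary subspace. Since all geometric multiplicities are one, every nonzero rational invariant subspace of the range of $\Pi_j$ contains $\ker f_j(A)$.

By sparse observability, at least $2p+1$ sensors do not vanish on $\ker f_j(A)$. Choose $2p+1$ of them, and let $O_i$ be the $n$-step observability matrix of a chosen sensor. The invariant subspace $\ker O_i$ splits along the primary subspaces and meets the $j$-th one trivially. Hence $\ker O_i\subseteq\ker\Pi_j$. It follows that $\Pi_j=T_{ij}O_i$ for a rational matrix $T_{ij}$, computable in polynomial time.

Consider a window of $n$ steps, starting at $k_0$, on which $\mathcal C(k)$ is constant. Apply $T_{ij}$ to the stacked measurements of each chosen sensor. All but $p$ of the results equal $\Pi_jx(k_0)$ up to noise terms of size $2^{\mathrm{poly}(L)}$. The same then holds for their coordinatewise median. Summing over $j$ gives an estimate of $x(k_0)$.

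For $k<3n$, output zero. Otherwise split the last $3n$ samples into three windows, compute the estimate above on each, and propagate it to time $k$. At most one window contains a change of $\mathcal C(k)$. The coordinatewise median of the three results therefore has error at most $2^{\mathrm{poly}(L)}$. ∎

## Appendix B. Proof of Lemma 2

Normalize $\|e\|=1$ and put $\tau_j=\frac12(4Q)^{1-j}$. Call $j\in[s+1]$ *feasible* if there is a set $R$ with $|R|\le s-1+(j-1)b$ such that $e_R$ has at least $j$ entries of modulus greater than $\tau_j$.

Take an entry $e_S(u)$ of modulus 1. Choose a set $R$ of at most $s-1$ indices that distinguishes $u$ from the positions of all other entries of $e_S$ of modulus greater than $\theta$. Then $|e_R(u_R)|\ge1-Q\theta>\frac12$, so 1 is feasible. Since $\tau_{s+1}\ge\theta$, the number $s+1$ is not feasible.

Hence some $r\le s$ is feasible while $r+1$ is not. Take a corresponding set $R$ and positions $u^1,\dots,u^r$, and put $\tau=\tau_r$. Note that $|R|\le(s-1)(b+1)\le h-b$.

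Let $S\supseteq R$ with $|S\setminus R|\le b$. By consistency, each $u^j$ has an extension $u^{j,S}\in X_S$ whose entry has modulus greater than $\tau/Q$. Since $r+1$ is not feasible, all remaining entries of $e_S$ have modulus at most $\tau/(4Q)$. Their moduli sum to at most $\tau/4$. Consistency then gives $|e_S(u^{j,S})|>3\tau/4$. Therefore

$$|e_S(F)|>\tau/2\ge\theta\quad\text{if $F$ contains exactly one of the }u^{j,S}.\tag{10}$$

Let $R\subseteq S'\subseteq S$. Apply (10) to the set of points that agree with $u^{j,S}$ on $S'$. The entry of $e_{S'}$ at the restriction of $u^{j,S}$ then has modulus greater than $\tau/2$, so this restriction is $u^{j,S'}$.

Define $t^j_I$ to be the $I$-component of $u^{j,R\cup\{I\}}$. By the preceding paragraph, $t^j_S=u^{j,S}$ for every $S$ under consideration. Thus (10) gives (2). ∎

## Appendix C. Proof of Lemma 3

(a) Let $\mathcal F$ be the span of the functions on $X_{\mathcal N}$ that depend on at most $h$ counters. For one counter, the constant 1 and the functions $\mathbb I[t_I=a]$, $a\ne0$, form a basis. Taking products, the functions $\mathbb I[t_S=u]$, where $|S|\le h$ and $u$ has no zero component, form a basis of $\mathcal F$. Those indexed by subsets of a given $S$ span all functions of $t_S$.

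A linear functional on $\mathcal F$ gives a consistent family, by evaluation on all the indicators $\mathbb I[t_S=u]$. Conversely, the stated entries of a consistent family $e$ define a functional on the basis. By consistency, this functional agrees with $f\mapsto\sum_uf(u)e_S(u)$ on functions of $t_S$. So $V$ is the dual of $\mathcal F$, the stated entries are coordinates, and $n_0\ge Q$.

Substituting $\mathbb I[t_I=0]=1-\sum_{a\ne0}\mathbb I[t_I=a]$ writes any entry as a signed sum of at most $Q$ distinct coordinates. Each coordinate of $Wx$ is an entry of $x$. This proves the claims about $W$ and (4).

(b) The characters $\exp(2\pi\mathrm i\sum_Ia_It_I/\ell_I)$, with at most $h$ of the $a_I\in\mathbb Z_{\ell_I}$ nonzero, form a basis of the complexification of $\mathcal F$. The map $U$ is dual to translation by $\mathbf 1$, so the dual basis consists of eigenvectors of $U$. The eigenvalues of $W$ are therefore

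$$\exp\Big(2\pi\mathrm i\Big(\frac a\ell+\sum_I\frac{a_I}{\ell_I}\Big)\Big),\qquad a\in\mathbb Z_\ell.$$

The primes are distinct, since $\ell_I\le Q\le n_0<\ell$. Hence these numbers are distinct. The ratio of two of them is a root of unity of order at most $\ell Q^2\le n^2$, so their distance is at least $2\sin(\pi/n^2)\ge n^{-2}$.

(c) The function $\mathbb I[t_S=0]$ is the average of the characters supported on $S$. Every basis character thus has a positive coefficient in $\sum_{|S|\le h}\mathbb I[t_S=0]$. So $\gamma$ is nonzero on each vector of the dual basis. Since the eigenvalues of $U$ are simple, the pair is observable. ∎

## Appendix D. Proof of Lemma 11

The value $f(j)$ occurs in $G_i(f,r)$ exactly when $(r,i)$ belongs to

$$\Gamma_j=\{(j-s,\kappa(s)):s\in\mathcal J\}.$$

We have $0.9\ell\le|\Gamma_j|\le\ell$, and $\Gamma_j$ has at most $\ell/m_1$ pairs of each color. For $j\ne j'$, a common pair of $\Gamma_j$ and $\Gamma_{j'}$ requires $(j-r)/(j'-r)$ to be a nonzero $m_1$-th power. This ratio determines $r$, so $|\Gamma_j\cap\Gamma_{j'}|\le\ell/m_1$.

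Fix a set $Y\subseteq\mathbb Z_\ell\times[m_1]$ with $|Y|\le d\ell$. Call $j$ *weak* if $|\Gamma_j\cap Y|\ge\ell/2$. There are fewer than $4d$ weak indices, since otherwise

$$|Y|\ge2d\ell-\binom{4d}2\frac{\ell}{25d}>d\ell.$$

Let $Y'$ be the union of $Y$ and the sets $\Gamma_j$ with $j$ weak. Then $|Y'|\le5d\ell$, so some color $i_0$ has at most $\ell/5$ pairs in $Y'$. If $j$ is not weak, the number of pairs of $\Gamma_j\setminus Y'$ whose color differs from $i_0$ is at least

$$0.9\ell-0.5\ell-4d\ell/m_1=0.24\ell>\ell/5.\tag{11}$$

The equations $G_i(f,r)=0$, $(r,i)\notin Y'$, involve only the values $f(j)$ with $j$ not weak. Regard the weights as indeterminates. We show that the matrix of these equations, with one column for each such $j$, has full column rank. The argument is a greedy matching, in the spirit of Alon et al. (1996).

Each indeterminate occurs at most once in each row and each column. Choose $s_0\in\mathcal J$ of color $i_0$, which is possible because each color class is larger than $H$. Order the indeterminates with $\omega_{s_0}$ first. For each in turn, select all its occurrences whose row and column contain no previously selected entry.

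The first step uses only rows of color $i_0$. It covers every column $j$ with $(j-s_0,i_0)\notin Y'$, hence all but at most $\ell/5$ columns. The later steps therefore select at most $\ell/5$ entries. By (11), every column has an entry in a row that is never used. So no column remains uncovered, since that entry would otherwise have been selected.

Consider the determinant of the square submatrix formed by the selected rows. Suppose that a term of its expansion uses exactly the selected occurrences of the first few indeterminates. It can then use only selected occurrences of the next one. By induction, the selected entries give the lexicographically largest monomial, and no other term gives that monomial. The determinant is thus a nonzero polynomial of degree at most $\ell$.

By the Schwartz–Zippel lemma (Schwartz, 1980), this polynomial vanishes at the random weights with probability at most $\ell\,2^{-(m_1+2)\ell}$. There are at most $2^{m_1\ell}$ sets $Y$. With probability at least $1-2^{-\ell}$, none of the corresponding determinants vanishes.

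Finally, for $f$ as in the lemma, take $Y=\{(r,i):G_i(f,r)\ne0\}$. Full column rank forces $f$ to vanish outside the weak indices, of which there are fewer than $4d$. ∎
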